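# The Abelian Barrier: Unbounded Non-Abelian Gain in Group-Averaged Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the symmetry group of an $M\times M$ covariance is transitive on the coordinates, group averaging reduces the number of snapshots needed for spectral-norm accuracy from order $M$ to order $\log M$. We ask how much of this saving can always be obtained from an Abelian group, and prove that in the worst case it is only a constant factor. We construct explicit covariances $\mathbf I\preceq\mathbf R\preceq2\mathbf I$ whose matched group needs $O(\log M)$ snapshots, while every Abelian group of permutations and phase changes needs $\Omega(M)$. The competing group may be mismatched, and may be chosen with knowledge of both $\mathbf R$ and the data. Groups of order $M$, Abelian or not, need $\Omega(\sqrt M)$ snapshots. We also show that the worst-case Abelian gain is bounded over a set of dimensions exactly when their prime factors are bounded. An application gives arbitrarily large vertex-transitive graphs on which every Abelian group of automorphisms has orbits of bounded size.

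**Index Terms:** Algebraic diversity, group-averaged estimator, effective dimension, non-Abelian dominance, sample complexity, vertex-transitive graphs, linearity testing.

## I. Introduction

How much of a signal's symmetry can the Fourier transform use? In Thornton's algebraic diversity framework [1], a covariance is estimated by averaging outer products over a group that commutes with it. The benefit is measured by the effective dimension $d_{\rm eff}$, the factor by which the group reduces the number of free parameters. Periodograms, multidimensional DFTs and dechirp processing all average over Abelian groups.

Non-Abelian groups can do better. Experiments in [1] find a spectral concentration advantage of 17–25% on six-vertex graphs, and [2] discusses the strict variance advantage of a non-Abelian matched group. Neither determines how large the advantage can be.

There is reason to expect that Abelian groups always recover a growing share. Large finite groups contain large Abelian subgroups, and one may also accept a little bias in exchange for a convenient group. This suggests the question of the present paper: *if all $M$ coordinates of a covariance are equivalent under its symmetries, must some Abelian group give a gain that grows with $M$?* We show that the answer is no.

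### A. Contributions

There are two consequences for estimation.

1. **Snapshot separation** (Corollary 9). For an explicit family of covariances, the matched group needs $O(\log M)$ snapshots. The best Abelian monomial group needs $\Theta(M)$, as does the sample covariance.

2. **Cost of the order constraint** (Remark 1). The selection pipeline of [1] keeps only groups of order $M$. On our family, monomial groups of that order need $\Omega(\sqrt M)$ snapshots, and a gain of $M$ requires order $\Omega(M^2)$.

The structural results are as follows.

3. **Abelian Barrier Theorem** (Theorem 8). The gain of any approximately matched monomial group is at most a constant times the order of its commutator subgroup.

4. **Classification of dimensions** (Theorem 10). The worst-case Abelian gain in dimension $p^m$ is $p^{\Theta(1)}$, uniformly in $m$. For general $M$ it tends to infinity if and only if the largest prime factor of $M$ does.

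5. **Graph realization** (Theorem 11). Bounded Abelian gain also occurs for diffusion on simple vertex-transitive graphs.

### B. Notation

Vectors are functions on an index set $\Omega$ of size $M$. For matrices, $\|\cdot\|$ is the spectral norm. $\mathrm{Aut}(\mathbf R)$ is the group of permutations whose matrices commute with $\mathbf R$, and $\Gamma'$ is the commutator subgroup of $\Gamma$. For a prime $p$ and $a\in\mathbb F_p$, put $e(a)=\exp(2\pi ia/p)$. The distance between two permutations is the fraction of points at which they differ. Probabilities over finite sets are uniform.

### C. Organization

Section II recalls the estimator. Section III constructs the covariance, and Section IV determines its approximate symmetries. Section V proves the barrier, Section VI treats general dimensions, and Section VII treats graphs. Section VIII discusses scope, and Section IX concludes.

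### D. Related Work

**Group-symmetric covariance estimation.** Shah and Chandrasekaran [3] and Soloveychik, Trushin and Wiesel [4] bound the sample size for a given group. Proposition 2 is a standard bound of this kind. Our contribution is a lower bound that holds for all competing groups at one covariance.

**Small Abelian subgroups.** Ol'shanskii [5] constructed groups of order $p^m$ whose Abelian subgroups have order $p^{O(\sqrt m)}$. In a regular action, a subgroup's gain equals its order, so these groups give covariances with Abelian gain $\exp(O(\sqrt{\log M}))$. This is the strongest separation we know how to extract from earlier work. Regular actions cannot improve it: Pyber [6] proved that every group of order $M$ has an Abelian subgroup of order $\exp(\Omega(\sqrt{\log M}))$. We reach $O(1)$ with a nonregular action. The use of alternating forms without a large common isotropic subspace comes from [5].

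**Semiregular automorphisms.** Freedman and Lee [7] recently found vertex-transitive graphs with no nontrivial semiregular automorphism. That property does not bound Abelian orbits. Their groups of growing degree are products of copies of one group, and a product of $k$ nontrivial cyclic subgroups has an orbit of size at least $2^k$.

**Parity gadgets and linearity testing.** A nonregular group is often smaller than the symmetry group of its invariant covariances, and the extra symmetries may supply large Abelian orbits. We exclude them with parity constraints in the manner of Cai, Fürer and Immerman [8], twisted by a cubic function of the kind found in code loops [9]. Approximate symmetries are handled by the linearity test of Blum, Luby and Rubinfeld [10].

## II. Mathematical Framework

**Definition 1 (Monomial Averaging).** A unitary $\mathbf W$ is *monomial* if
$$(\mathbf Wv)(\sigma\omega)=d(\omega)v(\omega)$$
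for a permutation $\sigma$ and a function $d$ of modulus one. For a finite group $\Gamma$ of such matrices and snapshots $\mathbf x(1),\dots,\mathbf x(L)$, put
$$\mathbf F_{\Gamma,L}=\frac1{L|\Gamma|}\sum_{l=1}^L\sum_{\mathbf W\in\Gamma}\mathbf W\mathbf x(l)\mathbf x(l)^H\mathbf W^H,\qquad d_{\rm eff}(\Gamma)=\frac{M^2}{\dim\mathcal C(\Gamma)},$$
where $\mathcal C(\Gamma)$ is the commutant. We call $d_{\rm eff}$ the *gain*.

Monomial groups include all permutation groups and the chirp-adapted groups of [1]. For a permutation group, $\dim\mathcal C(\Gamma)$ counts the orbits on ordered pairs, so the gain is the mean size of those orbits.

**Proposition 2 (Gain of a Transitive Group).** *Let $M\ge2$, let $\mathbf R\succ0$, and let $G\le\mathrm{Aut}(\mathbf R)$ be transitive. For independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ snapshots:*

(i) *$d_{\rm eff}(G)\ge M$, and $\mathbf F_{G,1}$ is almost surely nonsingular.*

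(ii) *There is an absolute constant $C$ such that, if $0<\varepsilon\le1$ and $L\ge C\varepsilon^{-2}\log M$, then $\|\mathbf F_{G,L}-\mathbf R\|\le\varepsilon\|\mathbf R\|$ with probability at least $1-2/M$.*

*Proof.* Let the irreducible constituents have dimensions $d_i$ and multiplicities $m_i$. Transitivity and Frobenius reciprocity give $m_i\le d_i$. By Schur's lemma,
$$\mathbf R^{-1/2}\mathbf F_{G,L}\mathbf R^{-1/2}\cong\bigoplus_i\mathbf I_{d_i}\otimes\mathbf S_i,$$
where $\mathbf S_i$ is the sample covariance of $Ld_i$ independent standard Gaussian vectors in $\mathbb C^{m_i}$.

*Part (i).* Each orbit on pairs has at least $M$ elements. Each $\mathbf S_i$ is almost surely nonsingular because $d_i\ge m_i$.

*Part (ii).* With probability at least $1-2e^{-t}$, the sample covariance $\mathbf S$ of $n$ standard Gaussian vectors in dimension $m$ satisfies
$$\|\mathbf S-\mathbf I\|\le C_0\Big(\sqrt{(m+t)/n}+(m+t)/n\Big).\tag{1}$$
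This is [11, Theorem 4.6.1], applied to real and imaginary parts. Take $t=2\log M$ and a union bound over at most $M$ blocks. ∎

## III. Construction of the Covariance

### A. Layers

Fix a prime $p$. Let $U$ be an $\mathbb F_p$-space of size $q$ with a nondegenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$. Let $Q:U\to U$ be a map such that
$$x*y=Q(x+y)-Q(x)-Q(y)$$
is bilinear and $\langle x*y,z\rangle$ is symmetric in all three arguments.

Put $T=U\oplus U$. A *layer* is a linear isomorphism $w\mapsto(x_j(w),y_j(w))$ from $T$ to $U\oplus U$. Write $z_j=x_j+y_j$, and define the alternating bracket
$$[w,w']_j=x_j(w)*y_j(w')-x_j(w')*y_j(w).$$
We need layers $j=1,\dots,r$ with two properties.

**Condition 1 (No Isotropic Plane).** If $[w,w']_j=0$ for all $j$, then $w$ and $w'$ are linearly dependent over $\mathbb F_p$.

**Condition 2 (Linear Rigidity).** Let $\Lambda:T\to T$ be linear. If for each $j$ there is a linear $B_j:U\to U$ with $x_j\Lambda=B_jx_j$ and $y_j\Lambda=B_jy_j$, then $\Lambda$ is zero or invertible.

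**Lemma 3 (Existence of Layers).** *Both conditions can be met in the following cases:*

(i) *$p$ is odd, $r=2$, and $q=p^n$ with $n\ge2$ even;*

(ii) *$p=2$, $r=4$, and $q=2^{3n}$ with $n$ a positive multiple of $3$.*

*Proof.* Let $K=\mathbb F_{p^n}$, let $\gamma$ generate $K^\times$, and let $\mathrm{Tr}$ be the trace to $\mathbb F_p$.

*Part (i).* Take $U=K$, $\langle x,y\rangle=\mathrm{Tr}(xy)$ and $Q(x)=x^2$. The layers send $w=(x,y)$ to
$$(x,\ y),\qquad(x+\gamma y^p,\ y+\gamma^3x^p).$$
If $w\ne0$ and $[w,w']_1=0$, then $w'=\lambda w$ for some $\lambda\in K$. Expansion gives
$$[w,\lambda w]_2=2(\lambda^p-\lambda)(\gamma^3x^{p+1}-\gamma y^{p+1}).$$
Since $p+1$ divides $q-1$ and does not divide $2$, the element $\gamma^2$ is not a $(p+1)$th power. The last factor is therefore nonzero, which proves Condition 1. Taking $\lambda=\gamma$ also shows that the second layer is injective.

In Condition 2, the first layer gives $\Lambda(x,y)=(Bx,By)$. The second gives $B_2=B$ and shows that $B$ commutes with $u\mapsto\gamma u^p$ and $u\mapsto\gamma^3u^p$. Hence $B$ commutes with multiplication by $\gamma^2$. This element has order $(q-1)/2>\sqrt q-1$, so it generates the field $K$. Thus $B$ is multiplication by some $\zeta\in K$, as required. Commutation with $u\mapsto\gamma u^p$ further gives $\zeta\in\mathbb F_p$.

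*Part (ii).* Take $U=K^3$, $\langle x,y\rangle=\mathrm{Tr}(x\cdot y)$ and $Q(u)=(u_2u_3,u_3u_1,u_1u_2)$. Then $*$ is the cross product, and $\langle x*y,z\rangle=\mathrm{Tr}\det(x,y,z)$ is symmetric in characteristic two. Define the semilinear bijection
$$\Phi u=(u_2^2,\ u_3^2,\ \gamma u_1^2).$$

We first show that $\Phi$ preserves no $K$-line or $K$-plane. An invariant line gives $\Phi u=\lambda u$ with all coordinates nonzero, and scaling to $u_1=1$ yields $\gamma^2=u_2^7$. An invariant plane $\{c\cdot u=0\}$ gives $(\gamma c_3,c_1,c_2)=\lambda(c_1^2,c_2^2,c_3^2)$ with all coordinates nonzero, and scaling to $c_3=1$ yields $\gamma=\lambda^7$. Both are impossible because $7$ divides $|K^\times|$.

Next, the equation
$$\Phi u*u'=\Phi u'*u\tag{2}$$
forces $u,u'$ to be dependent over $\mathbb F_2$. If they were independent over $K$, taking dot products with $u$ and $u'$ would place $\Phi u$ and $\Phi u'$ in their span, giving an invariant plane. If $u'=\lambda u$ with $u\neq0$, then $(\lambda+\lambda^2)(\Phi u*u)=0$. Since there is no invariant line, $\lambda\in\mathbb F_2$.

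Use the four layers
$$(x,y),\qquad(x,\Phi y),\qquad(x+\Phi y,y),\qquad(x,y+\gamma\Phi x).$$
Suppose all brackets of $(x,y)$ and $(x',y')$ vanish. Subtracting the first bracket from the third and fourth gives (2) for $y,y'$ and for $x,x'$. If the two vectors are independent, their span must therefore be $\{0,u\}\times\{0,v\}$ with $u,v\ne0$. The first two brackets then give $u*v=u*\Phi v=0$. So $Kv$ is invariant, a contradiction. This proves Condition 1.

In Condition 2, again $\Lambda(x,y)=(Bx,By)$. The second and fourth layers show that $B$ commutes with $\Phi$ and $\gamma\Phi$. Hence $B$ is $K$-linear and its kernel is $\Phi$-invariant, so the kernel is $0$ or $U$. ∎

### B. The Covariance and Its Symmetries

Fix layers from Lemma 3. Let $\Omega=T\times\mathbb F_p^{2r}$, with points $\omega=(w;a_1,b_1,\dots,a_r,b_r)$. A *fibre* is a set on which $w$ is fixed. The dimension $M=q^2p^{2r}$ ranges over
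$$p^8,p^{12},p^{16},\dots\quad(p\text{ odd}),\qquad2^{26},2^{44},2^{62},\dots\quad(p=2).\tag{3}$$
Put
$$c_j=a_j+b_j+\langle Q(x_j),y_j\rangle.\tag{4}$$
The *main labels* are the $3r$ pairs of functions
$$(x_j,a_j),\qquad(y_j,b_j),\qquad(z_j,c_j).$$
Fix a nonzero linear functional $\xi:T\to\mathbb F_p$ and add two *auxiliary labels*, $(0,0)$ and $(0,\xi(w))$. There are $N=3r+2\le14$ labels in all.

To a label $(u,a)$, attach the space of functions $e(a)h(u)$ with $h$ an arbitrary complex function. These spaces $E_1,\dots,E_N$ are mutually orthogonal. Indeed, on each fibre the main labels give multiples of distinct nontrivial characters, while the auxiliary labels give distinct characters of $T$ that are constant on fibres.

**Definition 4 (Barrier Covariance).** With $\boldsymbol\Pi_k$ the orthogonal projection onto $E_k$, set
$$\mathbf R=\mathbf I+\sum_{k=1}^N\frac kN\boldsymbol\Pi_k .$$

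This is white noise plus a signal of rank $3rq+2$, and $\mathbf I\preceq\mathbf R\preceq2\mathbf I$.

To describe its symmetries, define for $s,t\in U$
$$\alpha_{s,t}(x)=\langle Q(x),s\rangle-\langle Q(x+s),t\rangle,\qquad\beta_s(y)=\langle Q(y),s\rangle-\langle Q(s),y\rangle.$$
Since $\langle x*s,y\rangle=\langle x*y,s\rangle$, we have
$$\alpha_{s,t}(x)+\beta_s(y)+\langle Q(x+s),y+t\rangle-\langle Q(x),y\rangle=\langle Q(x+y),s\rangle.\tag{5}$$
Let $G$ be the set of permutations
$$\begin{aligned}w&\mapsto w+\tau,\\a_j&\mapsto a_j+\alpha_{s_j,t_j}(x_j)+\langle\nu_j,x_j\rangle+\kappa_j,\\b_j&\mapsto b_j+\beta_{s_j}(y_j)+\langle\nu_j,y_j\rangle+\kappa_j',\end{aligned}\tag{6}$$
where $\tau\in T$, $\nu_j\in U$ and $\kappa_j,\kappa_j'\in\mathbb F_p$ are arbitrary, and $(s_j,t_j)=(x_j(\tau),y_j(\tau))$. By (5), such a map sends
$$c_j\mapsto c_j+\langle Q(z_j),s_j\rangle+\langle\nu_j,z_j\rangle+\kappa_j+\kappa_j'.\tag{7}$$
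It therefore preserves every $E_k$, so $G\subseteq\mathrm{Aut}(\mathbf R)$. By choosing $\tau$ and the constants, we can send the origin to any point.

Different parameters give permutations at distance at least $1/2$. If the translations differ, the maps differ everywhere. Otherwise some coordinate of their difference is a nonzero affine function.

## IV. Rigidity of the Matched Group

We use the following form of the linearity test [10], with its standard proof.

**Lemma 5 (Linearity Test).** *Let $X,Z$ be finite $\mathbb F_p$-spaces and let $\phi_1,\phi_2,\phi_3:X\to Z$. Suppose that $\phi_1(x)+\phi_2(y)=\phi_3(x+y)$ fails with probability at most $\theta<1/6$. Then there are a linear map $B$ and constants $s,t$ such that each of*
$$\phi_1(x)=Bx+s,\qquad\phi_2(y)=By+t$$
*fails with probability at most $2\theta$.*

*Proof.* Fix $u\in X$. The hypothesis at $(x+u,y)$ and $(x,y+u)$ gives
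$$\phi_1(x+u)-\phi_1(x)=\phi_2(y+u)-\phi_2(y)$$
with probability at least $1-2\theta$. The two sides are independent, so each takes some value with probability at least $1-2\theta$. Since $6\theta<1$, these values coincide. Call the common value $B(u)$.

For any $u,u'$, a union bound gives an $x$ for which the increments of $\phi_1$ from $x$ to $x+u$, from $x+u$ to $x+u+u'$, and from $x$ to $x+u+u'$ all take these values. Thus $B$ is additive. Averaging over $u$ gives an $x_0$ with $\phi_1(x_0+u)=\phi_1(x_0)+Bu$ for a fraction at least $1-2\theta$ of all $u$. The same applies to $\phi_2$. ∎

From now on, $\varepsilon_p=1/(1000p)$.

**Theorem 6 (Rigidity).** *Let $\mathbf W$ be monomial with underlying permutation $\sigma$. If $\|\mathbf W\mathbf R-\mathbf R\mathbf W\|\le\varepsilon\le\varepsilon_p$, then $\sigma$ is within distance $\frac18(\varepsilon/\varepsilon_p)^2$ of an element of $G$. In particular $G=\mathrm{Aut}(\mathbf R)$, a transitive group of order $q^{r+2}p^{2r}$.*

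*Proof.* Put $\delta=N\varepsilon$ and $\eta=2p^2\delta^2<1/2500$. Distinct eigenvalues of $\mathbf R$ differ by at least $1/N$. For $v\in E_k$ with eigenvalue $\lambda_k$, we have $(\mathbf R-\lambda_k\mathbf I)\mathbf Wv=(\mathbf R\mathbf W-\mathbf W\mathbf R)v$. Hence
$$\operatorname{dist}(\mathbf Wv,E_k)\le\delta\|v\|.\tag{8}$$
For the constant vector, (8) gives $|\mathbb E\,d|^2\ge1-\delta^2$. After multiplying $\mathbf W$ by a scalar, we may assume that $\mathbb E|d-1|^2\le2\delta^2$.

*Step 1: each label is nearly preserved.* Fix a label $(u,a)$. The functions $v_{u_0}=e(a)\mathbf 1_{\{u=u_0\}}$, with $u_0$ in the range of $u$, form an orthogonal basis of its space and have equal norms. In the projection of $\mathbf Wv_{u_0}$, the coefficient of $v_{u_1}$ is
$$h(u_1)=\mathbb E\big[d\,e(a-a\circ\sigma)\mathbf 1_{\{u\circ\sigma=u_1\}}\ \big|\ u=u_0\big].$$
We have $\sum|h|\le1$, while (8) gives $\sum|h|^2\ge1-\delta^2$. Some $u_1=\phi(u_0)$ therefore has $|h(u_1)|\ge1-\delta^2$. Let $\vartheta(u_0)=h(u_1)/|h(u_1)|$, and put
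$$Y=e(a-a\circ\sigma)\mathbf 1_{\{u\circ\sigma=\phi(u)\}}.$$
Then $\mathbb E|dY-\vartheta(u)|^2\le2\delta^2$, and so $\mathbb E|Y-\vartheta(u)|^2\le8\delta^2$.

Let $e(-f(u_0))$ be a $p$th root of unity nearest to $\vartheta(u_0)$. Every other possible value of $Y$, including zero, is at distance at least $\sin(\pi/p)\ge2/p$ from $\vartheta(u_0)$. By Markov's inequality,
$$u\circ\sigma=\phi(u),\qquad a\circ\sigma=a+f(u)\tag{9}$$
hold outside an event of probability at most $\eta$.

*Step 2: the action on $T$ is nearly a translation.* Fix a layer $j$, and let $\phi_i,f_i$ be the functions in (9) for its three labels. Since $z_j=x_j+y_j$, Lemma 5 applies to $\phi_1,\phi_2,\phi_3$ with $\theta=3\eta$. Outside an event $\mathcal B_j$ of probability at most $15\eta$, all three instances of (9) hold and
$$x_j\circ\sigma=B_jx_j+s_j,\qquad y_j\circ\sigma=B_jy_j+t_j.$$
Thus $w\circ\sigma$ agrees off $\mathcal B_j$ with an affine function of $w$. Distinct affine maps differ on at least half of $T$, and $30\eta<1/2$. All layers therefore give the same map $w\mapsto\Lambda w+\tau$.

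By (9) for the label $(0,\xi(w))$, the linear function $\xi((\Lambda-I)w)$ takes one value with probability at least $1-16\eta>1/2$. It must be zero, so $\Lambda-I$ is singular. Condition 2, applied to $\Lambda-I$, gives $\Lambda=I$. Hence $B_j=I$ and $(s_j,t_j)=(x_j(\tau),y_j(\tau))$.

*Step 3: the action on fibres.* Outside $\mathcal B_j$, equations (4) and (9) give, with the index $j$ suppressed,
$$f_1(x)+f_2(y)+\langle Q(x+s),y+t\rangle-\langle Q(x),y\rangle=f_3(x+y).$$
Subtract (5) and apply Lemma 5 with $\theta=15\eta$. The functions $f_1-\alpha_{s,t}$ and $f_2-\beta_s$ agree with affine functions having a common linear part, each with failure probability at most $30\eta$.

The formulas (6) for layer $j$ consequently fail with probability at most $75\eta$. Summing over layers, the distance from $\sigma$ to $G$ is at most
$$300\eta\le117600\,p^2\varepsilon^2\le\tfrac18(\varepsilon/\varepsilon_p)^2.$$
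Taking $\varepsilon=0$ gives $\mathrm{Aut}(\mathbf R)=G$. The order is the number of parameters in (6). ∎

## V. The Abelian Barrier Theorem

### A. Subgroups of the Matched Group

The translations of $T$ commute, but lifts of two independent translations to $G$ never do.

**Lemma 7 (Subgroup Orbits).** *For a finite group $J$, put $\mu(J)=\min\{|J'|,\sqrt{|J|}\}$. If $J\le G$, its orbits on points have size at most $p^{2r+1}\mu(J)$, and its orbits on ordered pairs have size at most $p^{4r+1}\mu(J)$.*

*Proof.* Let $S\le T$ be the group of translation parts of $J$. Fibres have size $p^{2r}$, so it suffices to prove $|S|\le p\,\mu(J)$. Assume $S\ne0$.

Let $g,g'\in J$ have translation parts $\tau,\tau'$, with coordinates $(s,t)$ and $(s',t')$ in layer $j$. Let $h(z),h'(z)$ be their increments to $c_j$ in (7). The increments of $gg'$ and $g'g$ differ by
$$h(z+s'+t')-h(z)-h'(z+s+t)+h'(z)=\langle s*t'-s'*t,\ z\rangle+\text{constant}.$$
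The commutator $(g'g)^{-1}gg'$ thus has translation part zero and parameters $\nu_j=[\tau,\tau']_j$.

Fix $g$ with $\tau\ne0$. By Condition 1, the linear map $\tau'\mapsto([\tau,\tau']_j)_j$ has kernel $\mathbb F_p\tau$. Hence $|J'|\ge|S|/p$. Since $J'$ lies in the kernel of $J\to S$, we also have $|J|\ge|S|^2/p$. These two inequalities give the claim. ∎

### B. Approximately Matched Groups

**Theorem 8 (Abelian Barrier).** *Let $\Gamma$ be a finite monomial group with $\|\mathbf W\mathbf R-\mathbf R\mathbf W\|\le\varepsilon_p$ for every $\mathbf W\in\Gamma$. Write $\mu=\mu(\Gamma)$, so that $\mu=1$ when $\Gamma$ is Abelian. Then:*

(i) *$d_{\rm eff}(\Gamma)\le8p^{4r+1}\mu$.*

(ii) *If $L<M/(4p^{2r+1}\mu)$, then $\mathbf F_{\Gamma,L}$ is singular for every choice of snapshots.*

*Proof.* By Theorem 6, the permutation $\sigma_{\mathbf W}$ is within distance $1/8$ of some $g_{\mathbf W}\in G$. The elements $g_{\mathbf W\mathbf W'}$ and $g_{\mathbf W}g_{\mathbf W'}$ are at distance at most $3/8<1/2$, so they are equal. Thus $\mathbf W\mapsto g_{\mathbf W}$ is a homomorphism onto a subgroup $J\le G$, and $\mu(J)\le\mu$.

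*Most orbits are small.* Suppose the $\Gamma$-orbit of $\omega$ has more than $2p^{2r+1}\mu$ points. For random $\mathbf W$, the point $\sigma_{\mathbf W}\omega$ is uniform on that orbit. By Lemma 7, it lies outside $J\omega$, and so differs from $g_{\mathbf W}\omega$, with probability greater than $1/2$. The overall disagreement probability is at most $1/8$. Hence at least three quarters of the points lie in orbits of size at most $2p^{2r+1}\mu$.

On ordered pairs the disagreement probability is at most $1/4$. The same argument puts at least half of the pairs in orbits of size at most $2p^{4r+1}\mu$.

*There is a common eigenvector of large support.* Let $v=\mathbf 1/\sqrt M$ and
$$\mathbf F=\frac1{|\Gamma|}\sum_{\mathbf W}\mathbf Wvv^H\mathbf W^H.$$
This matrix is positive semidefinite, has trace one, and commutes with $\Gamma$. By (8), $v^H\mathbf Fv\ge1-(N\varepsilon_p)^2>0.9$. Its largest eigenvalue $\lambda$ is therefore simple, and a corresponding unit eigenvector $u$ satisfies $\mathbf Wu=\chi(\mathbf W)u$ for a character $\chi$. It follows that
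$$0.9<\lambda=|u^Hv|^2\le|\operatorname{supp}u|/M.$$
The support of $u$ is a union of orbits.

*Part (i).* More than $0.81M^2$ pairs lie in the support of $uu^H$. At least $M^2/4$ of them lie in orbits of size at most $2p^{4r+1}\mu$. Restricting $uu^H$ to one such orbit gives a nonzero member of $\mathcal C(\Gamma)$, and different orbits give disjoint supports. Hence $\dim\mathcal C(\Gamma)\ge M^2/(8p^{4r+1}\mu)$.

*Part (ii).* At least $M/2$ points of $\operatorname{supp}u$ lie in orbits of size at most $2p^{2r+1}\mu$. The restrictions of $u$ to these orbits span a space of dimension at least $M/(4p^{2r+1}\mu)$ on which $\Gamma$ acts by $\chi$. If $L$ is smaller than this, the space contains a unit vector $u'$ orthogonal to all snapshots. Then $u'^H\mathbf F_{\Gamma,L}u'=0$. ∎

### C. Sample Complexity

The lower bound below makes no matching assumption.

**Corollary 9 (Snapshot Separation).** *Let $\mathbf R$ be the barrier covariance and let $0<\varepsilon\le\varepsilon_p/2$.*

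(i) *With $O(\varepsilon^{-2}\log M)$ Gaussian snapshots, $\|\mathbf F_{G,L}-\mathbf R\|\le\varepsilon$ with probability at least $1-2/M$.*

(ii) *For arbitrary snapshots and any finite monomial group $\Gamma$,*
$$\|\mathbf F_{\Gamma,L}-\mathbf R\|\le\varepsilon\quad\Longrightarrow\quad L\ge\frac{M}{4p^{2r+1}\min\{|\Gamma'|,\sqrt{|\Gamma|}\}}.$$

(iii) *For fixed $p$ and $\varepsilon$, the best Abelian monomial group needs $\Theta(M)$ Gaussian snapshots to reach accuracy $\varepsilon$ with probability at least $1/2$, even if it is chosen from the data.*

*Proof.* *Part (i)* follows from Proposition 2 and Theorem 6.

*Part (ii).* Every $\mathbf W\in\Gamma$ commutes with $\mathbf F_{\Gamma,L}$, so $\|\mathbf W\mathbf R-\mathbf R\mathbf W\|\le2\varepsilon\le\varepsilon_p$. Also $\mathbf F_{\Gamma,L}\succeq(1-\varepsilon)\mathbf I$ is nonsingular. Apply Theorem 8(ii).

*Part (iii).* Part (ii) is deterministic, so it covers groups chosen from the data. The trivial group gives the upper bound, by (1). ∎

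**Remark 1 (Group Order).** For fixed $p$, a monomial group of order at most $M$ needs $\Omega(\sqrt M)$ snapshots. By Theorem 8(i), an approximately matched monomial group with gain at least $M$ has order $\Omega(M^2)$. This order bound is sharp for odd $p$, since $|G|=M^2/p^4$.

## VI. The Dimensions That Admit a Barrier

Define the worst-case Abelian gain
$$d_{\rm ab}(M)=\min_{\boldsymbol\Sigma}\ \max_{A}\ d_{\rm eff}(A).$$
Here $\boldsymbol\Sigma$ ranges over positive-definite $M\times M$ matrices with transitive $\mathrm{Aut}(\boldsymbol\Sigma)$, and $A$ ranges over its Abelian subgroups. The full group always has gain at least $M$.

**Theorem 10 (Classification of Dimensions).** *For $M\ge2$, let $P(M)$ be the largest prime factor of $M$ and $\operatorname{rad}(M)$ the product of its distinct prime factors. Then*
$$P(M)-1<d_{\rm ab}(M)\le2^{22}\operatorname{rad}(M)^{12}.$$
*Thus $d_{\rm ab}$ is bounded on a set of dimensions if and only if $P$ is bounded on that set.*

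*Proof.* *Lower bound.* Let $p=P(M)$, and let $S$ be a Sylow $p$-subgroup of $\mathrm{Aut}(\boldsymbol\Sigma)$. For each point $\omega$, the index of the stabilizer $S_\omega$ in $\mathrm{Aut}(\boldsymbol\Sigma)$ is divisible by $M$. Every $S$-orbit therefore has size divisible by $p$.

By the orbit-counting lemma, some $g\in S$ fixes at most $M/p$ points. The group $\langle g\rangle$ then has at most $M^2/p^2+M^2/p$ orbits on pairs. Its gain is at least $p^2/(p+1)>p-1$.

*Upper bound.* For each prime power $p^m$ exactly dividing $M$, take the largest dimension in (3) that divides $p^m$, if there is one. Let $G_*$ be the direct product of the corresponding groups $G$ and a regular cyclic group whose order is the remaining factor of $M$. It acts transitively on the product set.

Choose a Hermitian $\boldsymbol\Sigma$ that is constant on each $G_*$-orbit of pairs and takes different values on different orbits. Distinct orbits that are transposes of each other receive conjugate nonreal values. A large diagonal makes $\boldsymbol\Sigma$ positive definite.

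An automorphism of $\boldsymbol\Sigma$ preserves equality in each factor, so it acts factor by factor. In each factor it preserves every orbit on pairs. It therefore belongs to $\mathrm{Aut}(\mathbf R)=G$ in a barrier factor, and is a translation in the cyclic factor. Thus $\mathrm{Aut}(\boldsymbol\Sigma)=G_*$.

For an Abelian subgroup, the size of an orbit on pairs is at most the product of the corresponding sizes for its projections. By Lemma 7 and (3), an odd prime contributes at most $\max\{p^7,\ p^9p^3\}=p^{12}$. The prime $2$ contributes at most $\max\{2^{25},\ 2^{17}2^{17}\}=2^{34}$. Multiplying gives the bound. ∎

## VII. Application: Diffusion on Vertex-Transitive Graphs

For a graph $\mathcal G$ with Laplacian $\mathbf L$, the diffusion covariance $(\mathbf I+\mathbf L)^{-1}$ has symmetry group $\mathrm{Aut}(\mathcal G)$ [1]. We now realize bounded Abelian gain in this setting.

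Take $p$ odd and $q>9$. Let $\mathcal G$ have vertex set $\Omega$, with two distinct points adjacent when at least one of the six main labels takes the same value at both.

**Theorem 11 (Bounded Abelian Orbits).** *The graph $\mathcal G$ is connected and vertex-transitive. Every Abelian subgroup of $\mathrm{Aut}(\mathcal G)$ has orbits of size at most $9(p-1)^3p^5$ and gain at most $9(p-1)^3p^9$.*

*Proof.* Call a level set of a main label a *block*. By (6) and (7), $G$ permutes the blocks, so $\mathcal G$ is vertex-transitive.

*Intersections of blocks.* Any two of the six maps $x_j,y_j,z_j$ together give an isomorphism $T\to U\oplus U$. This is clear within a layer. The kernels in the first layer consist of the vectors $(0,u)$, $(u,0)$ and $(u,-u)$. On them, $(x_2,y_2,z_2)$ equals, respectively,
$$(\gamma u^p,\ u,\ u+\gamma u^p),\qquad(u,\ \gamma^3u^p,\ u+\gamma^3u^p),$$
$$(u-\gamma u^p,\ \gamma^3u^p-u,\ (\gamma^3-\gamma)u^p).$$
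All nine entries are injective in $u$, because $\pm u^{p-1}$ is a square, $\gamma$ and $\gamma^3$ are nonsquares, and $\gamma^2\ne1$.

Blocks of different labels therefore meet in exactly $p^2$ points, all in one fibre. In particular, $\mathcal G$ is connected.

*The graph determines its blocks.* Each block has $p^3q>30p^2$ points. A vertex outside a block has at most $5p^2$ neighbours in it. Any clique is covered by the six blocks through one of its vertices. If the clique has more than $30p^2$ vertices, one of these blocks contains more than $5p^2$ of them, and hence contains them all.

So the blocks are exactly the maximum cliques. Two distinct blocks are disjoint precisely when they belong to the same label. Thus $\mathrm{Aut}(\mathcal G)$ permutes the six labels. Let $G_0$ be the kernel of this action.

*The structure of $G_0$.* Let $\sigma\in G_0$. Points that share two labels lie in one fibre. Conversely, for two points in one fibre there is a point sharing all first-layer labels with one and all second-layer labels with the other. Hence $\sigma$ permutes the fibres and induces a permutation of $T$.

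This permutation permutes the level sets of each of $x_j,y_j,z_j$, since they are the projections of the blocks. By Lemma 5 with $\theta=0$, it is affine, with linear part as in Condition 2. The proof of Lemma 3(i) shows that this linear part is a scalar $\zeta\in\mathbb F_p^\times$.

Now $a_j\circ\sigma$ depends only on $(x_j,a_j)$, and $b_j\circ\sigma$ only on $(y_j,b_j)$. On a fixed fibre their sum depends only on $a_j+b_j$, by (4). Lemma 5 shows that they are affine in $a_j$ and $b_j$ with a common slope $m_j\in\mathbb F_p^\times$. The slope is the same on all fibres, because it is a function of $x_j$ alone and also of $y_j$ alone.

The map $\sigma\mapsto(\zeta,m_1,m_2)$ is a homomorphism. Its kernel preserves every $E_k$, and so lies in $G$ by Theorem 6.

*Abelian subgroups.* An Abelian subgroup of $S_6$ has order at most the product of its orbit sizes, which is at most $9$. Every Abelian $A\le\mathrm{Aut}(\mathcal G)$ therefore satisfies $[A:A\cap G]\le9(p-1)^3$. Applying Lemma 7 to $A\cap G$ completes the proof. ∎

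## VIII. Discussion

### A. The Class of Competing Groups

Some restriction on the competing representation is necessary. For any covariance, take a unitary with the same eigenvectors and the distinct $M$th roots of unity as eigenvalues. It generates a matched cyclic group of gain $M$, but specifying it amounts to supplying the Karhunen–Loève basis. Our results concern groups that reorder samples and change their phases. They measure gain and snapshot count, and do not decide the conjecture of [1] on spectral concentration.

### B. Norms and Constants

The results on approximate matching use the spectral norm, which controls errors in eigenspaces and inverse covariances. They do not hold for the relative Frobenius norm, because the signal part of $\mathbf R$ has rank $O(\sqrt M)$ and is negligible in that norm. The results on exactly matched groups involve no norm.

The constants have not been optimized, and the separation is asymptotic. For $p=3$, Corollary 9 requires $L\ge M/972$ of every Abelian group. We do not know the least value that $d_{\rm ab}(M)$ takes infinitely often.

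## IX. Conclusion

Transitive symmetry guarantees a gain of at least $M$, a nonsingular estimate from one snapshot, and spectral-norm accuracy from logarithmically many. None of these guarantees extends to Abelian groups of permutations and phases that are even approximately matched. For the covariances constructed here, their gain is bounded, and they need the same order of snapshots as the sample covariance.

## References

[1] M. A. Thornton, "Algebraic diversity: Group-theoretic spectral estimation from single observations," arXiv:2604.03634, 2026.

[2] M. A. Thornton, "Algebraic diversity: Principles of a group-theoretic approach to signal processing," arXiv:2604.19983, 2026.

[3] P. Shah and V. Chandrasekaran, "Group symmetry and covariance regularization," *Electron. J. Stat.*, vol. 6, 2012; arXiv:1111.7061.

[4] I. Soloveychik, D. Trushin, and A. Wiesel, "Group symmetric robust covariance estimation," *IEEE Trans. Signal Process.*, vol. 64, no. 1, 2016; arXiv:1412.2345.

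[5] A. Yu. Ol'shanskii, "The number of generators and orders of Abelian subgroups of finite $p$-groups," *Math. Notes*, vol. 23, 1978.

[6] L. Pyber, "How Abelian is a finite group?" in *The Mathematics of Paul Erdős I*. Berlin: Springer, 1997.

[7] S. D. Freedman and M. Lee, "An infinite family of counterexamples to the Polycirculant Conjecture," arXiv:2607.23423, 2026.

[8] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, no. 4, pp. 389–410, 1992.

[9] R. L. Griess, Jr., "Code loops," *J. Algebra*, vol. 100, no. 1, pp. 224–234, 1986.

[10] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, no. 3, pp. 549–595, 1993.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge: Cambridge Univ. Press, 2018.
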